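# The Population Size Threshold of the Density Estimator on the Two Fronts Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diversity mechanism can keep an evolutionary algorithm from approximating a Pareto front. Horoba and Neumann showed this for RADEMO, a simplified SPEA2, on their Two Fronts problem, for population sizes $\mu=O(n^{1/3-c})$ with constant $c>0$. We show that the exponent $1/3$ can be raised to $3/4$ and no further. For $n^{1/4}\le\mu=o(n^{3/4})$, RADEMO needs $n^{\Theta(n/\mu)}$ generations with probability $1-o(1)$. For $\mu=\omega(n^{3/4})$ and $\mu=o(n)$, it succeeds within $O(\mu n^2)$ generations with any prescribed constant probability below 1. The exponent comes from a correspondence between the density estimator and the removal of vertices from convex lattice polygons.

## 1 Introduction

A multi-objective evolutionary algorithm with a fixed population size has to decide which non-dominated individuals to discard. SPEA2 [11] uses a density estimator for this purpose. It removes the individual with the closest neighbor and breaks ties by the second closest neighbor, the third closest, and so on.

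Several runtime results explain when this works well. Ren et al. [9] and Doerr et al. [3] treat populations that can hold the whole Pareto front, and Li et al. [8] treat the approximation of an exponentially large front. Alghouass et al. [1] show that a steady-state SPEA2 with one-bit mutation and $\mu\le n/3$ spreads optimally on OneMinMax in expected time $O(\mu^2n\log\mu\log n)$. Dang et al. [2] exhibit a weakness in the handling of dominated individuals for constant population sizes.

Horoba and Neumann [6] found that an even spread can itself be harmful. Their Two Fronts problem has a path that follows a suboptimal front and then turns onto the Pareto front. A well-spread population rejects the first few points behind this corner as too crowded. They prove that their algorithm RADEMO needs $2^{\Omega(n^c)}$ generations with probability $1-2^{-\Omega(n^c)}$ if $2\le\mu=O(n^{1/3-c})$ [6, Theorem 7].

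Our goal is to determine how far this result extends. An evenly spread population must flip $\Omega(n/\mu)$ specific bits at once to pass the corner, so one might expect failure for all $\mu=o(n)$. Our main result is that this is false. Above order $n^{3/4}$, the population is still crowded elsewhere when it reaches the corner, and a two-bit mutation suffices. We also prove that RADEMO fails for $n^{1/4}\le\mu=o(n^{3/4})$. The typical runtime thus drops from $2^{\omega(n^{1/4})}$ to polynomial at this threshold.

Both proofs plot the positions of the individuals against their indices. On convex plots, the density estimator removes vertices of a lattice polygon. This lets us adapt counting arguments for grid peeling due to Har-Peled and Lidický [5] and Eppstein et al. [4]. Multi-bit mutations and dominance destroy convexity, and much of our work goes into controlling them.

Section 2 defines the algorithm and the problem. Section 3 analyzes single steps and the early part of a run. Section 4 proves the two sides of the threshold, and Section 5 discusses the results.

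## 2 Definitions and Algorithm

We maximize $f=(f_1,f_2)$ on $\{0,1\}^n$. A point *dominates* another if it is at least as good in both objectives and better in one. A population is a *$\delta$-approximation* if for every search point $x$ it contains some $y$ with $f_i(y)+\delta\ge f_i(x)$ for $i=1,2$.

In a multiset $Q$, the *rank* of an individual is the number of members that dominate it. Its *distance vector* lists its distances to the other members in non-decreasing order, using the maximum metric on the objective space. Vectors are always compared lexicographically.

**Algorithm 1** (RADEMO [6])

1. Choose a population $P$ of $\mu\ge2$ points uniformly at random.
2. In each generation:
   - choose a parent from $P$ uniformly and flip each bit with probability $1/n$, giving $y$;
   - among the members of $Q=P\cup\{y\}$ of largest rank, remove one with smallest distance vector, breaking ties uniformly;
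   - let $P$ consist of the remaining individuals.

Let $N=n/4$ be an integer. The points $1^i0^{n-i}$ form the *path*, and $i$ is the *position* of such a point. Position $N$ is the *corner*. Multiplied by $n/\delta$, the Two Fronts function $\mathrm{TF}'_\delta$ of [6] is

$$f(x)=\begin{cases}(|x|_0/4,\ 0)&x\text{ is not on the path},\\(3N-2j,\ j)&x\text{ has position }N-j,\ 0\le j\le N,\\(3N-k,\ 2k)&x\text{ has position }N+k,\ 0\le k\le3N,\end{cases}$$

where $|x|_0$ counts the 0-bits. A population is a $\delta$-approximation of $\mathrm{TF}'_\delta$ iff it contains a position of at least $2N$. Let $T$ be the number of generations until this happens.

We halve all distances, so that two positions on the same side of the corner have their difference as distance. For $j,k\ge1$, position $N+k$ dominates $N-j$ iff $j/2\le k\le2j$. Otherwise $j+k\ge4$, and their distance $\frac12\max\{|2j-k|,|2k-j|\}$ is at least $5/2$. There is no other dominance on the path.

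We let generations occur as a Poisson process of rate $\mu n(1-1/n)^{1-n}\le e\mu n$, and *time* refers to this clock. An individual at position $i$ then creates an offspring at $i+k$, and likewise at $i-k$, at rate $(n-1)^{1-k}$. We call this a *$k$-jump*.

We write w.h.p. for probability $1-o(1)$. Error terms are uniform over the starting populations under consideration, and $u^+=\max\{u,0\}$.

The first lemma uses a family tree argument in the style of Witt [10].

**Lemma 1.** *If $\mu\le n^{O(1)}$, then w.h.p. the whole population is on the path within time $O(\log^2n)$, and no position above $n^{1/8}$ is sampled until then.*

*Proof.* Until the path is hit, RADEMO runs as on the function $(|x|_0/4,0)$ and removes an individual with the most 1-bits. W.h.p. all individuals have at most $2n/3$ 1-bits, and by the fitness level method the path is hit within $\mu n\log^2n$ generations. W.h.p. no mutation in polynomially many generations flips more than $\log n$ bits.

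On $(|x|_0/4,0)$, each sampled point is uniformly distributed given its number of 1-bits. By a union bound, w.h.p. no point up to and including the first hit is within Hamming distance $\log^4n$ of a position above $n^{1/8}$.

Afterwards, points off the path are removed first. Copying therefore fills the population with path points within $t=\mu\log^2n$ generations w.h.p. A line of descent with $k=\log^3n$ births occurs in this period with probability at most $\binom tk\mu^{1-k}=o(1)$. So no lineage travels further than $\log^4n$. ∎

From now on we start in this situation. Offspring off the path are removed at once and can be ignored.

## 3 Spreading over a Linear Front

The *restricted process* is RADEMO with all offspring beyond $N$ discarded. Its positions are $p_1\le\dots\le p_\mu$, and its *gaps* are $g_i=p_{i+1}-p_i$ for $1\le i<\mu$. We put $p_i=-\infty$ for $i<1$ and $p_i=\infty$ for $i>\mu$. The *type* of an individual consists of its two adjacent gaps in non-decreasing order, with $\infty$ for a missing gap.

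For any population on the path, let $S$ be the set of positions of its non-dominated individuals. A *pair* consists of two consecutive positions in $S$, and a *triple* of three. Let

$$\sigma=\mu-|S|,\qquad r=2\sigma+\text{number of pairs}.$$

In the restricted process, $r=0$ means that all gaps are at least 2. Let $c_d$ count the two-element subsets of the population with distance $d$.

The next lemma describes a single step. It refines invariants that appear for OneMinMax in [1, Lemmas 5–7].

**Lemma 2.** *Suppose that no member of $Q$ is dominated.*

*(a) The step increases neither $r$ nor the sequence $(c_d)$, listed by increasing $d$.*

*(b) If $Q\subseteq[0,N]$ has no duplicates, the removed individual has smallest type and is neither the lowest nor the highest.*

*(c) Let $Q\subseteq[0,N]$, let $P$ have $r=0$, and let the offspring be at $p_i+\xi$ with $\xi=\pm1$. Then $p_i$ or the offspring is removed. Put $D_k=p_{i+k}+p_{i-k}-2p_i$ whenever one of $p_{i\pm k}$ is finite. If the first $k$ with $\xi D_k\ne1$ has $\xi D_k>1$, then $p_i$ is removed. If it has $\xi D_k<1$, the offspring is removed.*

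*Proof.* (a) Removing a smallest distance vector minimizes the remaining sequence $(c_d)$, and removing the offspring would restore $P$.

Deleting an individual saves 2 in $r$ if it is a duplicate or the middle of a triple. It saves 1 if it is any other member of a pair, and 0 otherwise. Selection prefers individuals in this order, so it saves at least as much as deleting the offspring would.

(b) Consider an individual of type $(g,g')$, and let $g''$ be the gap beyond its nearest neighbor. Its distance vector starts with $(g,\min\{g',g+g''\})$, which is at most its type. If $g+g''<g'$, as holds for the lowest and highest individuals, the neighbor has a smaller vector. Hence the vector of the removed individual starts with its type, and the claim follows.

(c) By symmetry let $\xi=1$. If $g_i=2$, the offspring is the middle of the only triple and is removed, and $D_1\le0$. Otherwise $p_i$ and the offspring form the only pair.

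Put $L_j=p_i-p_{i-j}$ and $R_j=p_{i+j}-p_i-1$. The other distances of $p_i$ are the numbers $L_j$ and $R_j+1$. Those of the offspring are $L_j+1$ and $R_j$. Since $D_j-1=R_j-L_j$, the contributions of all $j<k$ agree. The smallest remaining entry belongs only to $p_i$ if $L_k<R_k$, and only to the offspring if $R_k<L_k$. ∎

If $p_i$ is removed in (c), we say that it *moves* up or down. A move of an inner individual transfers one unit from a gap to a strictly smaller adjacent gap. In the restricted process, $p_1$ never increases, while $p_\mu$ and the smallest gap never decrease.

We now turn to the corner. The argument for keeping an extreme point is that of [2, Lemma 7].

**Lemma 3.** *Let $k^*=\lfloor N/(\mu-1)\rfloor+1$.*

*(a) W.h.p. the first offspring at a position of at least $N$ is at $N$. Once sampled, position $N$ is never lost.*

*(b) If $N\in P\subseteq[0,N]$, all gaps exceed $k\ge1$, and $g_{\mu-1}>2k$, then an offspring at $N+k$ is removed.*

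*(c) Let $N\in P$, and let $N+k$ be the highest position in $Q$. This position survives if $k\ge k^*$. It also survives if $k\ge2$ and three individuals lie in a subinterval of $[0,N]$ of length 5.*

*Proof.* (a) For a parent below $N$, an offspring above $N$ is less likely than one at $N$ by a factor of $O(1/n)$.

A Pareto-optimal individual can be removed only if no member of $Q$ is dominated. In that case, sorting $Q$ by $f_1$ sorts it in reverse by $f_2$, so distances grow strictly along this order. The corner maximizes $f_1$. If it has no copy, its nearest neighbor is strictly closer to every third individual and has a smaller vector.

(b) No member of $Q$ is dominated, and $N$ and $N+k$ are the two closest individuals. Their second distances are $g_{\mu-1}$ and $g_{\mu-1}-k/2$.

(c) Assume that no member of $Q$ is dominated and that $N+k$ has no copy. Individuals with larger $f_1$, including the corner, are within distance $k$ of it. Those with smaller $f_1$ are at $N-j$ with $j>2k$, at distance more than $3k/2$.

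If there are at least two of the first kind, the nearest has a smaller vector than $N+k$. Otherwise the vector of $N+k$ starts with $k$ and a number above $3k/2$, and the other $\mu$ individuals lie in $[0,N]$. If $k\ge k^*$, two of them have distance less than $k$. Under the second hypothesis, the middle one of the three individuals has a vector starting with at most $(2,3)$. ∎

This gives an upper bound for all polynomial population sizes.

**Theorem 1.** *Choosing $2\le\mu\le n^{O(1)}$, w.h.p. $T\le\mu\, n^{n/(4(\mu-1))+3}$.*

*Proof.* The highest position grows at rate at least 1 until it is $N$. The corner then creates an offspring at $N+k^*$ at rate $(n-1)^{1-k^*}$. By Lemma 3(c), the highest position afterwards never decreases, and it again grows at rate at least 1. Outside the exceptional events of Lemmas 1 and 3(a), this takes $O(\mu n^{k^*+1})$ expected generations. Markov's inequality gives the claim. ∎

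The next two lemmas describe how duplicates and pairs disappear.

**Lemma 4.** *Suppose that $r=1$ in the restricted process, and that some individual $w\le N-5$ has no individual in $(w,w+5]$. Then $r$ becomes 0 within unit time with probability $\Omega(1)$.*

*Proof.* Call the pair *isolated* if all other individuals have distance at least 3 from it. An offspring next to an isolated pair forms a triple whose middle is removed, which gives $r=0$. This happens at rate at least 1.

An offspring at distance at least 3 leaves the pair isolated in $Q$. If one of its members is then removed, any remaining pair is isolated too, since its members have no smaller vectors. Isolation is therefore lost only at rate $O(1)$.

Suppose that the pair is not isolated. As long as this lasts, only individuals of type at most $(1,2)$ are removed. Wait for offspring at $w+1$ and then $w+2$. Each has rate at least 1, while other new positions in $[w-1,w+5]$ are sampled at rate $O(1)$. Assume that none of the latter intervenes.

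After the first offspring, either $r=0$ or the gap below $w+1$ is 1 or at least 3. This remains true until the second offspring. If the gap is 1, the second offspring forms a triple and gives $r=0$. Otherwise it forms an isolated pair that replaces the old pair. ∎

**Lemma 5.** *Let $n^{1/4}\le\mu=o(n)$. W.h.p. the restricted process reaches $r=0$ at a time $t_1=O(\mu)$ at which*

$$p_\mu\le2.999\mu\qquad\text{and}\qquad E:=\sum_i(g_i-3)^+\le2n^{1/8}.$$

*Proof.* We follow the process until $r=0$ or $p_\mu>2.999\mu$, which takes time $O(\mu)$ w.h.p. Call an offspring outside $[p_1,p_\mu]$ an *extension*. There are $O(\mu)$ extensions, and each is adjacent to this interval with probability $1-O(1/n)$. We may thus suppress all other extensions.

*The bound on $E$.* While $r>0$, a removal increases $E$ only if it has type $(1,g)$ with $g\ge3$, and then by 1. In that case the offspring has type at least $(1,3)$. Unless it is an extension, it has split a gap of at least 4 and thereby decreased $E$ by at least 1.

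So $E$ can grow only by an extension at a time when there are no duplicates and all pairs are isolated. At such a time, extensions have rate at most 3, and $r$ decreases at rate at least $r$. The expected growth of $E$ is at most $\sum_{r\le\mu}3/r=O(\log\mu)$. Initially $E\le n^{1/8}$, so the bound holds w.h.p.

*The bound on $p_\mu$.* Suppose that $p_\mu$ reaches $2.99\mu$ while $r>0$. No position is vacated while duplicates exist, so they have disappeared by then. W.h.p. more than $0.008\mu$ time remains before $p_\mu>2.999\mu$. During this time

$$\sum_i(3-g_i)^+=3(\mu-1)-(p_\mu-p_1)+E\le0.01\mu+o(\mu).$$

Hence $r\le0.005\mu+o(\mu)$, and at most $0.011\mu$ gaps are below 3.

Call a pair *loose* if the first three distances of each member form a vector larger than $(1,2,3)$. A loose pair has an adjacent gap that is missing or at least 3. Call a population *open* if it has a loose pair other than $\{0,1\}$. In an open population, an offspring next to this pair on that side adds 1 to $r$ and forms a triple, so that the removal saves 2. Thus $r$ decreases at rate at least 1.

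Let $r\ge2$. An offspring at distance more than 3 from a loose pair leaves it loose. If a member of the pair is then removed, all remaining pairs are loose. So, as long as $r\ge2$, openness is lost only at rate $O(1)$.

A population that is not open has a pair that is not loose. It also has $\Omega(\mu)$ indices with $g_{i-1},g_i,g_{i+1}\ge3$. For these, an offspring at $p_i+1$ forms a loose pair that survives. So openness is regained at rate $\Omega(\mu)$.

Within time $0.006\mu$, the expected time spent in non-open populations with $r\ge2$ is therefore $O(1)$. By Chernoff bounds, w.h.p. $r\le1$ at the end of this period. Repeated use of Lemma 4 with $w=p_\mu$ gives $r=0$ within further time $0.001\mu$ w.h.p. ∎

Once $r=0$, an offspring at an occupied position changes nothing, and one next to an individual is governed by Lemma 2(c). We call any other offspring an *insertion*, whether or not it survives.

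## 4 Comparing Large to Small Populations

The highest individual needs time about $N$ to reach the corner. The outcome of the run depends on whether the rest of the population gets rid of its gaps of length 2 in the meantime.

### 4.1 Large Populations Pass the Corner

Let $\mu=\omega(n^{3/4})$ and $\mu=o(n)$. Jumps of length at least 3 have total rate $O(\mu/n^2)$. W.h.p. none occurs within time $O(n)$, so we suppress them in this subsection.

We use the following standard consequence of the maximal inequality for supermartingales. If a process $Y\ge0$ has drift at most $\lambda Y$ with $\lambda\ge0$, then

$$\Pr\Big(\sup_{s\le t}Y_s\ge y\Big)\le e^{\lambda t}Y_0/y.\tag{1}$$

Let $X\le2.999\mu$ be the value of $p_\mu$ at time $t_1$, and let $A$ be the current number of individuals above $X$. Put

$$M=\min\{\lfloor\mu/2\rfloor,\lfloor n^{4/5}\rfloor\},\qquad G=\lfloor n^{1/5}/10\rfloor,\qquad h_m=N-p_{\mu-m}.$$

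A *certificate* is a sequence $\gamma_1,\dots,\gamma_M\in\{1,\dots,G\}$ with $\gamma_1+\dots+\gamma_m\le h_m$ for all $m$. Its *weight* is $\Psi=\sum_m\gamma_m^{-5}$. A small weight implies that the second highest individual is far from the corner.

A population in $[0,N]$ with $r=0$ is *$\eta$-good* if

$$A\le\eta M,\qquad c_2\le3\mu-X+\eta M,\qquad\Psi\le\eta\ \text{ for some certificate}.$$

The population at time $t_1$ is $o(1)$-good. Indeed, $A=0$, we have $X=p_1+3(\mu-1)-c_2+E$, and the constant sequence $G$ is a certificate of weight $O(n^{-1/5})$.

The following lemma is the core of the argument. It uses Jarník's bound that a $W\times W$ grid contains only $O(W^{2/3})$ points in convex position ([7], see [4, Lemma 6]). The count of removed points follows [4, Lemma 9].

**Lemma 6.** *Let $C$ be a constant and $\eta=o(1)$. Run the restricted process from an $\eta$-good population for time $Cn$, stopping just before the corner creates an offspring at $N-2$. For some $\eta'=o(1)$, w.h.p. all populations of this run are $\eta'$-good.*

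*Proof.* By Lemma 2(a), $r$ stays 0 and $c_2$ does not increase.

*A convex barrier.* Let $A_0$ be the initial value of $A$, and let $K$ count the insertions so far. For $m\ge0$, put

$$v_m=p_{\mu-A_0-K-m}+2m-X.$$

This sequence is non-increasing in $m$ and initially non-positive. An insertion increases no $v_m$, because the new $p_{i-1}$ is at most the old $p_i$.

Let $U$ be the set of lattice points $(m,z)$ with $m\ge0$ and $z\ge1$ such that $v_m<z$ has held at all times so far. We claim that only vertices of $\operatorname{conv}U$ leave $U$. By induction, $U$ then contains all lattice points of its convex hull.

Let $(m,z_m)$ be the lowest point of $U$ in column $m$. It can leave only through an upward move with $v_m=z_m-1$. Suppose that it is not a vertex. Then it lies on or above a chord joining points of $U$ in columns $m-l$ and $m+l'$, where $l,l'\ge1$.

Let $d=\min\{l,l'\}$, and let $\lambda$ be the slope of the line through $(m,z_m)$ and an endpoint at horizontal distance $d$. Then $\lambda d$ is an integer, and the line lies in $\operatorname{conv}U$ over $[m-d,m+d]$. Hence $z_{m\pm k}\le z_m+\lceil\pm\lambda k\rceil$ for $k\le d$, and

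$$D_k=v_{m-k}+v_{m+k}-2v_m\le\lceil\lambda k\rceil+\lceil-\lambda k\rceil.$$

This is at most 1 for $k<d$ and at most 0 for $k=d$. By Lemma 2(c) the move is rejected, which proves the claim.

Let $W=\lceil(Mn^{3/4})^{1/2}\rceil$, so that $W=\omega(n^{3/4})$ and $W=o(M)$. By the time $(W,W)$ has left $U$, at least $W^2$ points of $[0,W]^2$ have left. At any time this square contains $O(W^{2/3})$ vertices, and each leaves at rate $O(1)$. So $(W,W)$ leaves within time $Cn$ with probability $O(nW^{-4/3})=o(1)$. Until it does, we have $v_W<W$ and therefore

$$A\le A_0+K+W.$$

*The number of insertions.* Summing the gaps inside $[0,X]$ shows that at most $X-3(\mu-A-1)+c_2$ of them exceed 3. So at most $4A+\eta M+3$ gaps exceed 3 in total. An insertion is a 2-jump into such a gap or beyond an end. Thus $Y=K+W+\eta M$ has drift $O(Y/n)$. By (1), w.h.p. $Y$ and $A$ remain $o(M)$.

*The certificate.* We update the certificate as long as $A\le M$ and $\Psi\le3^{-5}$. Removals and downward moves keep it valid.

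An upward move matters only if it decreases some $h_m$ with $\gamma_1+\dots+\gamma_m=h_m$. Then $m<M$, since $h_M\ge N-X>MG$. As the move is accepted,

$$\gamma_m\ge h_m-h_{m-1}>h_{m+1}-h_m\ge\gamma_{m+1}.$$

Transferring one unit from $\gamma_m$ to $\gamma_{m+1}$ restores validity. By convexity it does not increase $\Psi$.

To *split* $\gamma_m$ means to replace it by two copies of $\lfloor\gamma_m/2\rfloor$ and to drop the last entry of the sequence. This increases $\Psi$ by $O(\gamma_m^{-5})$. If an insertion has $m+1$ individuals above it, where $1\le m<M$, splitting $\gamma_m$ restores validity. Lower insertions need no update.

If an insertion has at most one individual above it, we split $\gamma_1$. This is valid if the new $h_1$ is at least $\min\{\gamma_1-2,G\}$. That condition can fail only if the highest individual makes a 2-jump while $h_0\le G$. For $h_0=0$, such a jump is discarded or stops the run. The expected time with $0<h_0\le G$ is at most $G$, so w.h.p. no such jump occurs then.

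Each entry is split at rate $O(1/n)$, so $\Psi$ has drift $O(\Psi/n)$. By (1), w.h.p. $\Psi$ stays below $\sqrt\eta$. ∎

A jump from the corner to $N-2$ needs separate treatment, since $N+1$ dominates $N-2$ and can then enter the population.

**Lemma 7.** *Let $\eta=o(1)$, and suppose that the corner creates an offspring at $N-2$ in an $\eta$-good population. For some $\eta'=o(1)$, w.h.p. one of the following happens within time $\log n$: RADEMO returns to an $\eta'$-good population, or it creates an offspring at $N+2$ while $r\le1$ and $A\le\eta'M$.*

*Proof.* Choose an integer $L\to\infty$ so slowly that $e^{L^3}(\eta+\mu/n+1/M)\to0$. Call positions of at least $N-L$ *upper* and the others *lower*. We consider the next $L^2$ time units. W.h.p. they contain no 2-jump, and we suppress these. Initially $\gamma_1\ge\eta^{-1/5}\ge L^3$, so w.h.p. the lower individuals stay below $N-L^2$.

We stop when an offspring at $N+2$ is created, or when $r=0$ and only the corner lies above $N-L$.

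Let $\rho$ be the number of upper individuals besides the corner plus the number of lower pairs. We claim that $\rho\le1$ throughout. An offspring at an occupied position changes nothing. If $Q$ has a dominated member, both the offspring and the removed individual are upper, so $\rho$ is unchanged. Otherwise the removed individual belongs to a pair and is not the corner, so its removal decreases $\rho$. The offspring adds 2 to $\rho$ only if it is the middle of a lower triple. In that case the middle of a lower triple is removed, which subtracts 2. This proves the claim.

Until we stop, there are thus three kinds of states.

1. We have $r=1$. The proof of Lemma 4 applies with the highest lower individual as $w$. An upper pair is isolated, and dominance arises only from offspring within distance 2 of it. The pair $\{N,N+1\}$ is resolved by an offspring at $N+2$. So within unit time, with probability $\Omega(1)$, we stop or reach the second kind.
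2. We have $r=0$ and an individual at $N-2$. It moves to $N-3$ at rate 1. Only new upper positions can interfere, and they are sampled at rate $O(1)$.
3. We have $r=0$ and an individual at $N-j$ with $3\le j<L$. Offspring at $N+1$ are rejected by Lemma 3(b). The individual moves down at rate 1 and never up.

We therefore stop after expected time $O(L)$, and w.h.p. within time $L^2\le\log n$.

It remains to check the three parameters. The drift of $A+1$ is $O(A+1)$, so w.h.p. $A=o(M)$ by (1).

Dominance changes the population only when the corner creates an offspring at $N+1$, which w.h.p. happens $O(L^2)$ times. By Lemma 2(a), $c_1$ increases only in these steps, and $c_2$ only in these steps or when $c_1$ decreases. Each change is $O(1)$, so $c_2$ grows by $O(L^2)=o(M)$.

Finally, keep a certificate for the corner together with the lower individuals. For each new lower position, split an entry as in Lemma 6. Each entry is split at rate $O(1)$, so w.h.p. $\Psi=o(1)$ by (1). If we stop with an individual at $N-L$, replace $\gamma_1$ by two copies of $\min\{L,\lfloor\gamma_1/2\rfloor\}$ and drop the last entry. This gives a certificate of weight $o(1)$ for the whole population. ∎

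Next we show that an offspring at $N+2$ is enough.

**Lemma 8.** *Suppose that $N\in P\subseteq[0,N+1]$, $r\le1$, $A=o(\mu)$, and an offspring at $N+2$ is created. W.h.p. it survives, and the highest position never decreases afterwards.*

*Proof.* Here $k^*\to\infty$ and $k^*=o(n^{1/4})$. We follow the run for time $2k^*$ or until a position of at least $N+k^*$ is reached. It suffices to show that w.h.p. $\mu-o(\mu)$ individuals stay in $[0,X]$. Since $X\le2.999\mu$, three of them then always lie in an interval of length 5. By Lemma 3(c), the highest position never decreases, reaches $N+k^*$ in time w.h.p., and is safe from then on.

*A bound on $r$.* Let $Y$ count the times a position leaves $S$ by becoming dominated. All such positions lie in $I=[N-3k^*,N]$. If $Q$ has a dominated member, such a member is removed, and $S$ loses only newly dominated positions. Adding a position to $S$ does not increase $r$. With Lemma 2(a), this gives $r\le1+2Y$. Moreover, the total increase of $\sigma$ is at most $Y$. We stop if $Y>\sqrt n$.

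While $\sigma>0$, each offspring at an unoccupied position below $I$ decreases $\sigma$. Such offspring have rate $\Omega(\mu)$, because $r=o(\mu)$. So the expected total time with $\sigma>0$ is $O(\sqrt n/\mu)$. Positions of $I$ enter $S$ at rate $O(k^*+\sigma)$. Hence

$$\mathrm E[Y]=O\big(k^*+(k^*)^2+\sqrt n\cdot\sqrt n/\mu\big)=o(\sqrt n).$$

W.h.p. we do not stop early, and $r=O(\sqrt n)$ throughout.

*Counting individuals.* Divide the occupied positions in $[0,X]$ into maximal runs of consecutive positions. Give a run value 1 if its length is at most 2, and value 2 otherwise. The total value $Z$ is at most the number of individuals in $[0,X]$. Initially $Z\ge\mu-A-1$.

Except after a 2-jump, a removed individual is dominated, a duplicate, the middle of a triple, or a member of a pair when no triple exists. None of these removals decreases $Z$ unless it vacates $X$. Adding an offspring decreases $Z$ only next to a run of length at least 3.

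Now 2-jumps have rate $O(1)$. New positions next to long runs have rate $O(r)$. Position $X$ is refilled at rate $O(1+\sigma)$ and is vacated at most once more often than it is refilled. Each step changes $Z$ by $O(1)$. The expected total decrease of $Z$ is thus $O(k^*\sqrt n)=o(\mu)$, and Markov's inequality completes the proof. ∎

**Theorem 2.** *Choosing $\mu=\omega(n^{3/4})$ and $\mu=o(n)$, for every constant $c>0$,*

$$\Pr\big(T\le(c+\tfrac12)\,e\mu n^2\big)\ge1-e^{-c}-o(1).$$

*Proof.* W.h.p. the population at time $t_1$ is $o(1)$-good. W.h.p. the corner is reached by time $N+o(n)$, before any higher position is sampled. In an $o(1)$-good population containing $N$, we have $g_{\mu-1}\ge\gamma_1\ge3$, so offspring at $N+1$ are rejected. RADEMO therefore agrees with the restricted process until the corner makes a 2-jump.

Up to time $(c+1)n$, the number of jumps from $N$ to $N-2$ is dominated by a Poisson variable with bounded mean. We apply Lemmas 6 and 7 alternately, first for a fixed number of rounds, and then let this number tend to infinity. It follows that w.h.p. the first offspring at $N+2$, if there is one in this period, meets the hypotheses of Lemma 8.

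The corner creates such an offspring at rate $1/(n-1)$. One therefore appears within further time $cn-o(n)$ with probability at least $1-e^{-c}-o(1)$. By Lemma 8, position $2N$ is then reached within further time $N+o(n)$ w.h.p. Since $2N=n/2$, concentration of the Poisson clock gives the claim. ∎

### 4.2 Small Populations Are Stopped at the Corner

Now let $n^{1/4}\le\mu=o(n^{3/4})$. We show that the gaps grow as fast as the barrier of Lemma 6 suggests.

For $w\in\mathbb Z^\mu$, let $H(w)$ be the convex hull of the points $(j,w_j)$ plus the cone spanned by $(0,1)$ and $(1,1)$. The next lemma is a randomized version of the direction counting argument of [5].

**Lemma 9.** *Let $w$ be a jump process on $\{-8\mu,\dots,0\}^\mu$. Suppose that, up to a stopping time, $H(w)$ never gains a point, and for each vertex $(j,w_j)$ with $w_j<0$, steps that raise only $w_j$ occur at rate at least 1. There is a $\tau=O(\mu^{4/3})$ such that, with probability $1-e^{-\Omega(\mu)}$, the process has stopped or reached $w=0$ by time $\tau$.*

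*Proof.* For a power of two $\Delta\le8\mu$, consider the phase in which $\Delta\le-\min_jw_j<2\Delta$. Let $R=\lceil(\Delta^2/\mu)^{1/3}\rceil$ and $B=8R\mu/\Delta\ge R$. Let $F$ be the set of coprime $(a,b)$ with $1\le a\le R$ and $B<b\le3B$. With Euler's function $\varphi$,

$$|F|\ge B\sum_{a\le R}\frac{\varphi(a)}a\ge BR\Big(1-\sum_{q\text{ prime}}q^{-2}\Big)\ge\frac{BR}2.$$

Let $\Lambda$ count the lattice points of $H(w)$ in $[1,\mu]\times(-\infty,0]$. The potential

$$\Phi=\frac1{|F|}\Big(\sum_{(a,b)\in F}\min_j(bw_j-aj)-\Lambda\Big)$$

never decreases, since $a<b$ makes each minimum equal to the minimum over $H(w)$. During the phase it varies by

$$O(R\mu+\Delta^2/R^2)=O(\mu+(\Delta\mu)^{2/3}).$$

Assign each $(a,b)$ to its leftmost minimizer, which is a vertex. The minimum is below $-\Delta B=-8R\mu$, so this vertex has $w_j<0$. Let $f_j$ be the fraction of $F$ assigned to vertex $j$.

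Raising $w_j$ increases by at least 1 every minimum attained only at $j$. At most one other direction is assigned to $j$, namely that of the edge to its right. Also $\Lambda$ decreases by at least 1. So $\Phi$ grows by at least $f_j$.

As $\sum_j(1-e^{-f_j})\ge1/2$, the process $e^{t/2-\Phi}$ is a supermartingale during the phase. With probability at least $1-e^{-\mu}$, the phase therefore lasts $O(\mu+(\Delta\mu)^{2/3})$. Summing over $\Delta$ proves the lemma. ∎

Note that $\tau=o(n)$. To apply Lemma 9, let $r=0$, take integers $s$, $z$ and $K\ge0$, and put $u_j=p_{j+K}-sj$ for $1\le j\le\mu$. Given an index $\alpha$ with $u_\alpha\ge z$, define

$$w_j=0\ \text{ for }j\le\alpha,\qquad w_j=\min\{u_j-z+1,\,0\}\ \text{ for }j>\alpha.\tag{2}$$

**Lemma 10.** *Let $j>\alpha$. If $(j,w_j)$ is a vertex of $H(w)$ with $w_j<0$ and $p_{j+K}<N$, an upward move of $p_{j+K}$ is accepted. An accepted downward move of $p_{j+K}$ adds no point to $H(w)$.*

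*Proof.* We may assume $w_j=u_j-z+1$, as otherwise neither claim says anything. For $k\le j-\alpha$, either $D_k=\infty$ or

$$D_k\ge w_{j+k}+w_{j-k}-2w_j,$$

with strict inequality for $k=j-\alpha$. At a vertex, the right-hand side is at least 1, so Lemma 2(c) accepts the upward move. If $(j,w_j-1)\notin H(w)$, it is at least $-1$, so Lemma 2(c) rejects the downward move. ∎

Gaps of length 2 need their own argument, because a 2-jump can displace a distant individual while they exist.

**Lemma 11.** *W.h.p. all gaps of the restricted process are at least 3 after time $o(n)$.*

*Proof.* We start at time $t_1$ and may suppress jumps of length at least 3. Let $K$ count the insertions, which have rate $O(\mu/n)$.

Use (2) with $s=6$, $z=-6$ and $\alpha=1$. An insertion decreases no $w_j$, because the new $p_{i+1}$ is at least the old $p_i$. If $w_j<0$, then $p_{j+K}<6\mu<N$. By Lemmas 9 and 10, w.h.p. at time $t_1+\tau$,

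$$K=o(\mu)\qquad\text{and}\qquad p_i\ge6(i-K)-7\ \text{ for }1\le i\le\mu.\tag{3}$$

To pass from positions to gaps, consider

$$V=\min_{0\le k<\mu}\Big(\sum_{i\le k}(g_i-6)^++\sum_{i>k}(6-g_i)^+\Big).$$

Initially $V\le E\le2n^{1/8}$. By convexity, a move between two gaps on the same side of an optimal $k$ does not increase $V$. Consider a move between $g_k$ and $g_{k+1}$. If $g_k\ge6$, then $k-1$ is also optimal. If $g_{k+1}\le6$, then $k+1$ is. Otherwise both terms remain 0. So no inner move increases $V$, and for the same reason neither does a move of $p_\mu$.

The at most $n^{1/8}$ moves of $p_1$ add at most 1 each. An insertion splits or adds one gap and merges two, which adds $O(1)$. Hence $V=o(\mu)$ at time $t_1+\tau$. For an optimal $k$, (3) now gives

$$\sum_i(6-g_i)^+=V+6k-(p_{k+1}-p_1)=o(\mu).$$

Moves do not increase this sum, and insertions add $O(1)$. So w.h.p. it stays $o(\mu)$ for any further time $o(n)$. In particular $c_2=o(\mu)$.

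Suppose that a gap of length 2 is adjacent to one of length at least 4. A move of rate at least 1 then decreases $c_2$, and these two gaps change otherwise only at rate $O(1)$.

Suppose instead that $c_2>0$ and there is no such place. Then some individual has type at most $(2,3)$. At rate $\Omega(\mu/n)$, an individual whose gaps are both at least 6 makes a 2-jump. Parent and offspring both survive by Lemma 2(b), which produces the previous situation.

Thus $c_2$, which never increases, decreases after expected time $O(n/\mu)$. It reaches 0 within time $o(n)$ w.h.p. ∎

**Lemma 12.** *Suppose that $p_1\le n^{1/8}$, $p_\mu=N$, and the smallest gap is $m$ with $3\le m\le n/(5\mu)$. W.h.p. all gaps of the restricted process exceed $m$ after time $\tau$.*

*Proof.* Let $s=m+2$. We may again suppress jumps of length at least 3. By Lemma 2(b), an insertion now removes either the offspring or its parent. An inner parent with gap $g$ behind it and $g'$ ahead of it is removed only if $g\le g'-2$. Call such a replacement *harmful* if $g\le s$. After any other replacement of an inner parent, both gaps exceed $s$.

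The sum $\sum_i((s+1-g_i)^+)^2$ is at most $9\mu$ and never increases. Wherever a harmful 2-jump is possible, the 1-jump in the same direction is accepted, decreases this sum, and is $n-1$ times as likely. So a harmful replacement occurs with probability $O(\mu/n)$. We stop just before the first one.

Let $u_j=p_j-sj$, with initial values $u_j^0$. The hypotheses give $u_\mu^0>u_1^0$. Fix $z\le u_\mu^0$, and use (2) with $K=0$ and the smallest $\alpha$ such that $u_\alpha\ge z$. Initially $w_j\ge-2\mu$, since $u_{j+1}\ge u_j-2$. We check that $H(w)$ never gains a point.

- Moves of an index $j>\alpha$ raise $w_j$, leave it unchanged, or are covered by Lemma 10.
- After a downward replacement at $j>\alpha$, we have $u_j\ge u_{j-1}+1$. Thus $w_j\ge\min\{w_{j-1}+1,0\}$, and the new point lies in the old set $H(w)$.
- If $\alpha$ increases, some entries are reset to 0 and the others are unchanged.
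- Suppose that $\alpha$ decreases to $j$. If this happens by a move, then beforehand $u_{j-1}\le u_j=z-1$ and $D_1\ge1$, so $u_{j+1}\ge z$. If it happens by a replacement, then afterwards $u_{j+1}>u_j\ge z$. In both cases the old $\alpha$ was $j+1$, and $w$ is unchanged.

Apply Lemma 9 to the $O(n)$ relevant values of $z$, and likewise to the mirror image of the population. W.h.p., at time $\tau$ and for all $i<\mu$,

$$u_i\ge z\ \Rightarrow\ u_{i+1}\ge z-1\quad\text{for }z\le u^0_\mu,$$

$$u_{i+1}\le z\ \Rightarrow\ u_i\le z+1\quad\text{for }z\ge u^0_1.$$

A gap $g_i\le m$ would give $u_{i+1}\le u_i-2$. The first implication then forces $u_i>u^0_\mu$. So $z=u_i-2\ge u^0_1$, which contradicts the second. ∎

**Theorem 3.** *Choosing $n^{1/4}\le\mu=o(n^{3/4})$, w.h.p. $T\ge n^{n/(11\mu)}$. Together with Theorem 1, w.h.p. $T=n^{\Theta(n/\mu)}$.*

*Proof.* RADEMO agrees with the restricted process until an offspring beyond $N$ survives. After time $t_1$, the drift of $p_\mu$ is $O(1)$. By Lemmas 11 and 3(a), w.h.p. all gaps are at least 3 when the corner is reached, and no higher position has been sampled by then.

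While the smallest gap is $m$, Lemma 3(b) rejects all offspring at $N+k$ with $k<m/2$. The other offspring beyond $N$ have rate $O((n-1)^{1-\lceil m/2\rceil})$. By Lemma 12, the restricted process spends expected time at most $2\tau$ with each value $3\le m\le n/(5\mu)$. So an offspring beyond $N$ survives during this period with probability

$$O\Big(\tau\sum_{m\ge3}(n-1)^{1-\lceil m/2\rceil}\Big)=O(\tau/n)=o(1).$$

Afterwards all gaps exceed $n/(5\mu)$. Each generation then creates a surviving offspring beyond $N$ with probability $O(n^{-n/(10\mu)})$. A union bound over $n^{n/(11\mu)}$ generations completes the proof. ∎

## 5 Discussion and Conclusions

We have located the order of the population size at which the density estimator stops failing on Two Fronts. Table 1 summarizes the results.

| Population size | Generations until a $\delta$-approximation | Source |
|---|---|---|
| $2\le\mu\le n^{1/4}$ | $2^{\Omega(n^{1/12})}$ w.h.p. | [6, Theorem 7] |
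| $n^{1/4}\le\mu=o(n^{3/4})$ | $n^{\Theta(n/\mu)}$ w.h.p. | Theorems 1 and 3 |
| $\mu=\omega(n^{3/4})$ and $\mu=o(n)$ | at most $(c+\frac12)e\mu n^2$ with probability at least $1-e^{-c}-o(1)$ | Theorem 2 |
| $\mu=\Omega(n)$ and $\mu\le n^{O(1)}$ | polynomial w.h.p. | Theorem 1 |

*Table 1: RADEMO on $\mathrm{TF}'_\delta$. Here $c>0$ is an arbitrary constant.*

The threshold reflects two time scales. Reaching the corner and making a two-bit mutation there takes time of order $n$. Peeling a lattice polygon of side length $\mu$ takes time of order $\mu^{4/3}$. Sublinear populations above the threshold succeed because they spread slowly, since an evenly spread population of the same size would be stopped by Lemma 3(b). The spacing that a diversity mechanism aims for is therefore not enough to predict its runtime.

Our results do not cover the window $\mu=\Theta(n^{3/4})$, and our error probabilities are only $o(1)$, whereas those of [6] are exponentially small. In particular, Theorem 2 does not bound the expected runtime, to which rare runs that spread out before passing the corner may contribute heavily. The proofs also use exact ties and the full distance vector. It would be interesting to know how the threshold changes when only a limited number of neighbors is compared.
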